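\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\regret}{\mathrm{Regret}_f}
\newcommand{\subopt}{\mathrm{SubOpt}_f}

\title{$f$-Divergence Regularized RLHF:\\ Logarithmic Regret from a Pointwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic exploration attains logarithmic regret in regularized Reinforcement Learning from Human Feedback (RLHF). For general $f$-divergences, the known proof, due to Wu, Shi, Yang and Shen, differentiates the normalizing constant, the policy and the value with respect to the reward, and then applies a third-moment inequality along a path of policies. We replace these steps by one observation: raising the reward cannot lower the normalizing constant. The resulting proof is short, and apart from calculus it uses only Ville's inequality. It also shows that the statement needs correction. If its implied constant is absolute, the printed theorem is false: two numerical parameters must be increased, and the curvature constant must cover the optimistic rewards. We prove the corrected theorem for every admissible $f$ and justify each correction by a counterexample. For all admissible divergences named by Wu et al., the last correction is unnecessary, and the curvature at the true reward alone suffices.
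\end{abstract}

\section{Introduction}

RLHF fine-tunes a language model from pairwise preferences while penalizing its divergence from a reference model. The penalty also makes learning faster. For the reverse Kullback--Leibler (KL) divergence, \citet{zhao25} showed that optimism gives logarithmic regret. \citet[Theorem 3.3]{wu26} extended this to preference feedback and general $f$-divergences. Their main theorem states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\regret(T)=\mathcal O\big(\eta\,\cC(f,\cR,\eta)\,\log(NT/\delta)\,d(\cR,\xi,T)\big).
\end{equation}
Here $\cR$ is a class of $N$ rewards, $d$ is its Eluder dimension, $\eta^{-1}$ is the weight of the penalty, and $\cC$ is determined by the curvature of $f$.

The main difficulty is to bound the suboptimality of an optimistic policy by the \emph{squared} reward error \emph{under that same policy}. Wu et al.\ differentiate the normalizing constant implicitly and compute the Jacobian of the policy and the gradient of the value. This gives a bound under an intermediate policy. A further differentiation and a third-moment inequality then move the bound to the policy that is played. This paper avoids all of these computations. Its contributions are as follows.

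$\bullet$ We prove the squared-error bound by \textbf{comparing the two policies one action at a time} (Lemma~\ref{lem:gap}). Two uses of one martingale inequality then give the regret bound (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof.

$\bullet$ The same argument gives a \textbf{smaller constant}. For reverse KL, forward KL, Jensen--Shannon and the two mixed divergences of Wu et al., the curvature is needed only at the true reward.

$\bullet$ We determine \textbf{in what sense \eqref{eq:printed} holds}. With an absolute implied constant it requires the corrections listed in Remark~\ref{rem:changes}, as three examples show. With the printed parameters unchanged, it holds up to an instance-dependent factor (Proposition~\ref{pro:printed}). The proof of Theorem~\ref{thm:main} does not use these supplementary results.

\section{$f$-divergence Regularized RLHF}

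Contexts $x\in\mathcal X$ are drawn independently from a distribution $\rho$. A policy $\pi$ assigns to each context a distribution on a finite action set $\mathcal A$. For a reward $r$ and a triple $z=(x,a^1,a^2)$, write $\Delta r(z)=r(x,a^1)-r(x,a^2)$.

\begin{definition}[Bradley--Terry Model]
Under a reward $r$, the label $y\in\{0,1\}$ of a triple $z$ has distribution
\[
P_r(y|z)=\exp\big(y\,\Delta r(z)-\psi(\Delta r(z))\big),\qquad \psi(v)=\log(1+e^v),
\]
where $y=1$ means that $a^1$ is preferred. The observed labels follow an unknown reward $r^*:\mathcal X\times\mathcal A\to[0,1]$.
\end{definition}

\subsection{Learning Objective}

Fix $\eta>0$ and a reference policy $\pi_0$. The objective is
\[
J_f(\pi)=\E_{x\sim\rho}\sum_a\Big[\pi(a|x)\,r^*(x,a)-\eta^{-1}\pi_0(a|x)\,f\Big(\frac{\pi(a|x)}{\pi_0(a|x)}\Big)\Big].
\]
Let $\pi^*$ be its maximizer, and put $\subopt(\pi)=J_f(\pi^*)-J_f(\pi)$.

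We work throughout under the conditions of \citet{wu26}. The policy $\pi_0$ is positive. The function $f$ is strictly convex and differentiable on $(0,\infty)$, with $f(1)=0$ and $f'(0+)=-\infty$; they write the last condition as $0\notin\mathrm{dom}(f')$. The inverse $h=(f')^{-1}$ is differentiable, as the definition of $\cC$ requires.

\subsection{Optimal Policy}

Let $\pi_r$ maximize the objective at every context when $r^*$ is replaced by $r$. Formula \eqref{eq:policy} is known \citep{wang23,wu26}. Inequality \eqref{eq:lambda} is all that we need to know about the normalizing constant. Both are proved in Appendix~\ref{app:main}.

\begin{proposition}\label{pro:policy}
For every reward $r$ and context $x$ there is a unique $\lambda_r(x)$ such that
\begin{equation}\label{eq:policy}
\pi_r(a|x)=\pi_0(a|x)\,h(s_r(x,a)),\qquad s_r(x,a):=\eta\,(r(x,a)-\lambda_r(x)).
\end{equation}
For any two rewards $r,r'$,
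\begin{equation}\label{eq:lambda}
\min_a\,(r-r')(x,a)\le\lambda_r(x)-\lambda_{r'}(x)\le\max_a\,(r-r')(x,a).
\end{equation}
In particular, $s_r$ is continuous in $r$, and adding a function of $x$ to $r$ changes neither $s_r$ nor $\pi_r$.
\end{proposition}

\paragraph{Other Notations.} We write $s^*=s_{r^*}$. For a set $\mathcal G$ of rewards, the curvature constant of Wu et al.\ is
\[
\cC(f,\mathcal G,\eta)=\sup_{r\in\mathrm{conv}(\mathcal G)}\ \sup_{x,a}\ \frac{h'(s_r(x,a))}{h(s_r(x,a))}.
\]
Given triples $z_1,\dots,z_t$, let $\|r\|_t^2=\sum_{i\le t}\Delta r(z_i)^2$.

\section{Optimism-based Exploration}

\subsection{Algorithm Design}

We study Algorithm 1 of \citet{wu26}. It takes a reward class $\cR$, a number $\xi>0$, a radius $\beta$ and a cap $B$. The uncertainty of a triple $z$ relative to $\mathcal G\subseteq\cR$ is
\[
U_t(z;\mathcal G)=\sup_{r,r'\in\mathcal G}\frac{|\Delta r(z)-\Delta r'(z)|}{\sqrt{\xi+\|r-r'\|_t^2}}.
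\]
The algorithm starts from $\pi_1=\pi_0$, which is the optimal policy for the constant reward $\hat r_0\equiv1$. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item Draw $x_t\sim\rho$ and, independently given $x_t$, actions $a_t^1\sim\pi_t(\cdot|x_t)$ and $a_t^2\sim\pi_{t-1}(\cdot|x_t)$. Observe the label $y_t$ of $z_t=(x_t,a_t^1,a_t^2)$.
\item Choose $r_t\in\cR$ to maximize $\sum_{i\le t}\log P_r(y_i|z_i)$.
\item Set $\cR_t=\{r\in\cR:\xi+\|r-r_t\|_t^2\le\beta^2\}$ and $b_t(z)=\min\{B,\beta\,U_t(z;\cR_t)\}$.
\item Set $\hat r_t(x,a)=r_t(x,a)+\E_{a'\sim\pi_t(\cdot|x)}b_t(x,a,a')$ and $\pi_{t+1}=\pi_{\hat r_t}$.
\end{enumerate}
The regret is $\regret(T)=\sum_{t\le T}\subopt(\pi_t)$. Let $\widehat\cR$ consist of $\cR$ and all rewards $\hat r_t$, $t\ge0$, that the algorithm can form. We call the choices of Wu et al., namely $B=1$, $\beta^2=4e\log(NT/\delta)$ and $\xi\le\beta^2/2$, the \emph{printed parameters}.

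\subsection{Theoretical Analysis}

\begin{assumption}\label{ass:real}
The class $\cR$ consists of $N<\infty$ functions with values in $[0,1]$, and $r^*\in\cR$.
\end{assumption}

\begin{definition}[Eluder Dimension]
$d=d(\cR,\xi,T)=\sup_{z_1,\dots,z_T}\sum_{t\le T}\min\{1,U_{t-1}(z_t;\cR)^2\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, let $\delta\in(0,1)$, $B=2$ and $\beta^2\ge\xi+41\log(2N/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\regret(T)\le\eta K\beta^2\,\big(8\,d(\cR,\xi,T)+1\big),
\end{equation}
where $K=\cC(f,\widehat\cR,\eta)$. If $1/h$ is convex, one may instead take $K=\cC(f,\{r^*\},\eta)\le\cC(f,\cR,\eta)$.
\end{theorem}

For $T\ge2$ and every $\xi$ allowed by Wu et al., the choice $\beta^2=47\log(NT/\delta)$ is admissible. Thus \eqref{eq:main} has the order claimed in \eqref{eq:printed}, with an absolute constant.

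\begin{remark}[Differences from the printed statement]\label{rem:changes}
The term $+1$ is absorbed when $d\ge1$. It cannot be omitted, since $N=1$ gives $d=0$ while $\pi_1=\pi_0$ need not be optimal. There are three other differences, and Appendix~\ref{app:counter} shows that undoing any one of them makes the bound false.
\begin{enumerate}
\item[(a)] \emph{The cap is $2$ instead of $1$}, because $|\Delta r-\Delta r^*|$ can equal $2$. If this error is at most $1$ throughout $\cR$, our proof also applies with $B=1$.
\item[(b)] \emph{The numerical factor in $\beta^2$ is larger.} The printed radius satisfies our hypothesis once $T\ge(2N/\delta)^8$.
\item[(c)] \emph{For general $f$, the constant is taken over $\widehat\cR$.} This is the constant that the original proof uses: it bounds $h'/h$ at a reward between $r^*$ and $\hat r_t$, which need not lie in $\mathrm{conv}(\cR)$. Section~\ref{sec:f} recovers $\cC(f,\cR,\eta)$.
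\end{enumerate}
\end{remark}

\noindent\textbf{Proof sketch:} Let $g=r-r^*\ge0$. By \eqref{eq:lambda} we have $\lambda_r\ge\lambda_{r^*}$, so $s_r-s^*\le\eta g$. Since $\log h$ has slope at most $K$, this gives $\pi_r-\pi^*\le\eta K\pi_r\,g$ at every action. As $\pi_r$ is optimal for $r$,
\[
\subopt(\pi_r)\le\E_x\sum_a(\pi_r-\pi^*)\,g\le\eta K\,\E_x\sum_a\pi_r\,g^2 .
\]
For $r=\hat r_t$, after a shift, $g$ lies between $0$ and twice the averaged bonus. The observed squared bonuses sum to at most $\beta^2d$. Appendix~\ref{app:main} gives every step. $\blacksquare$

\medskip
With the printed parameters optimism can fail, but the rate in $T$ survives.

\begin{proposition}\label{pro:printed}
Under Assumption~\ref{ass:real}, run the algorithm with the printed parameters. Put $K=\cC(f,\widehat\cR,\eta)$ and $\gamma^2=\beta^2+41\log(2N/\delta)$. With probability at least $1-\delta$,
\[
\regret(T)\le e^{3\eta K}\,\eta K\gamma^2(8d+1).
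\]
\end{proposition}

Here $K$ is at most the curvature constant of the set of all $[0,2]$-valued rewards. That constant depends only on $(f,\eta,\pi_0)$, and it is finite if, for example, $h'$ is continuous and $\inf\pi_0>0$. The proposition therefore covers the weaker reading of \eqref{eq:printed}, in which $\mathcal O$ may hide instance-dependent factors. It is proved in Appendix~\ref{app:extra}.

\section{Specific vs.\ Generic Divergences}\label{sec:f}

The function $1/h$ is the inverse of the decreasing function $v\mapsto f'(1/v)$, so one is convex exactly when the other is. Table~\ref{tab:f} shows that this holds for all five admissible divergences named by \citet{wu26}. For these, Theorem~\ref{thm:main} gives the printed constant or a smaller one. For forward KL, the constant is the single-policy density ratio $\sup_{x,a}\pi^*(a|x)/\pi_0(a|x)$.

\begin{table}[h]
\centering
\caption{Each entry of the third column is convex in $v>0$. The constant $\cC(f,\{r^*\},\eta)$ is the supremum of the last column over $u=\pi^*(a|x)/\pi_0(a|x)$.}\label{tab:f}
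\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Divergence & $f(u)$ & $f'(1/v)$ & $h'/h=1/(uf''(u))$\\
\midrule
Reverse KL & $u\log u$ & $1-\log v$ & $1$\\
Forward KL & $-\log u$ & $-v$ & $u$\\
Jensen--Shannon & $u\log u-(u+1)\log\frac{u+1}{2}$ & $\log2-\log(1+v)$ & $1+u$\\
Chi-squared KL & $u\log u+(u-1)^2$ & $2/v-1-\log v$ & $1/(1+2u)$\\
Symmetrized KL & $u\log u-\log u$ & $1-v-\log v$ & $u/(1+u)$\\
\bottomrule
\end{tabular}
\end{table}

For generic $f$, the printed constant fails because the bonus can overshoot every reward in the class. It is restored by using the upper envelope of the confidence set, as in \citet{russo13}. The proof is in Appendix~\ref{app:extra}.

\begin{proposition}\label{pro:envelope}
In the setting of Theorem~\ref{thm:main}, take $\pi_{t+1}=\pi_{\hat r_t}$ for $t\ge0$, where now
\[
\hat r_0(x,a)=\max_{r\in\cR}r(x,a),\qquad
\hat r_t(x,a)=\max_{r\in\cR_t}\E_{a'\sim\pi_t(\cdot|x)}\Delta r(x,a,a')\quad(t\ge1).
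\]
Then, for every admissible $f$, \eqref{eq:main} holds with probability at least $1-\delta$ with $K=\cC(f,\cR,\eta)$.
\end{proposition}

\section{Related Works}

\paragraph{Regularized online learning.} The algorithm, the form of the bound and the plan of reducing regret to squared bonuses are due to \citet{wu26}, who build on \citet{zhao25}. Lemma~\ref{lem:gap} is a version of their value decomposition bound; our contribution is its proof and the constant at $r^*$. For reverse KL, \citet{hong26} obtain such a bound by integrating along a path of Gibbs policies, and \citet{pedramfar26} also derive squared-width bounds from optimism. These analyses concern Gibbs policies, whose normalizing constant is explicit. We know of no proof for general $f$ other than that of Wu et al. The use of bounded likelihood ratios in place of optimism, as in Proposition~\ref{pro:printed}, comes from \citet{wu25}.

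\paragraph{$f$-divergence in offline learning.} \citet{zhao26} replace the mean value argument by convex duality for offline forward-KL bandits. They remark that extending their method to online optimism is nontrivial unless a factor $1/\min\pi_0$ is allowed. \citet{erol26} treat the offline problem through Bregman identities, one of which refines the standard inequality \eqref{eq:basic} below.

\paragraph{Classical tools.} Using the sign of a perturbation to bound a second-order term under the current distribution is familiar from adversarial bandits \citep{auer02}. The bound on $h'/h$ plays a role similar to the differential consistency of \citet{abernethy15}. The likelihood and martingale arguments are standard \citep{zhang23}, and Wu et al.\ use the same likelihood method.

\section{Conclusion}

Logarithmic regret under $f$-divergence regularization follows from the monotonicity of the normalizing constant and a scalar inequality for $h$. The argument also shows where the curvature of $f$ is used, which corrects the constant for generic $f$ and improves it for the common divergences.

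\appendix

\section{Limitations}

This paper treats the optimistic algorithm with preference feedback. The asymptotic analysis of derivative-based exploration in \citet{wu26} is a separate result and is not revisited. The numerical constants have not been optimized.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{pro:policy}]
Fix $x$. The function $h$ is an increasing bijection from $(-\infty,f'(\infty))$ onto $(0,\infty)$. Hence $\lambda\mapsto\sum_a\pi_0h(\eta(r-\lambda))$ decreases continuously from $\infty$ to $0$ on its domain, and equals $1$ exactly once. The resulting positive distribution satisfies $r-\eta^{-1}f'(\pi_r/\pi_0)=\lambda_r$, so it is the unique maximizer of the strictly concave objective on the simplex.

If $\lambda_r-\lambda_{r'}<\min_a(r-r')$, then $s_r>s_{r'}$ and so $\pi_r>\pi_{r'}$ at every action. This is impossible, as both sum to $1$. Exchanging $r$ and $r'$ gives the other half of \eqref{eq:lambda}.
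\end{proof}

\begin{lemma}[Pointwise Comparison]\label{lem:gap}
Suppose that $g(x,a)=r(x,a)-r^*(x,a)-c(x)$ is nonnegative for some function $c$. Let $K\ge\cC(f,\{r^*,r\},\eta)$, or let $1/h$ be convex and $K\ge\cC(f,\{r^*\},\eta)$. Then
\[
\subopt(\pi_r)\le\eta K\,\E_{x\sim\rho,\,a\sim\pi_r(\cdot|x)}\big[g(x,a)^2\big].
\]
\end{lemma}

\begin{proof}
By shift invariance we may take $c=0$. Since $\pi_r$ maximizes $J_f(\pi)+\E_x\sum_a\pi g$,
\begin{equation}\label{eq:basic}
\subopt(\pi_r)\le\E_x\sum_a(\pi_r-\pi^*)\,g .
\end{equation}
Terms with $s_r\le s^*$ are nonpositive. At a pair $(x,a)$ with $s_r>s^*$, we claim that
\begin{equation}\label{eq:scalar}
1-\frac{\pi^*}{\pi_r}=1-\frac{h(s^*)}{h(s_r)}\le K(s_r-s^*).
\end{equation}
Under the first hypothesis, continuity shows that each point of $[s^*,s_r]$ equals $s_{r'}(x,a)$ for some $r'$ on the segment from $r^*$ to $r$. So $(\log h)'\le K$ on this interval, and \eqref{eq:scalar} follows from $1-1/v\le\log v$. Under the second hypothesis, \eqref{eq:scalar} follows from the tangent inequality for $1/h$ at $s^*$, multiplied by $h(s^*)$.

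Finally, \eqref{eq:lambda} gives $\lambda_r\ge\lambda_{r^*}$, so $s_r-s^*\le\eta g$. Every term of \eqref{eq:basic} is therefore at most $\eta K\pi_r\,g^2$.
\end{proof}

Ville's inequality \citep{ville39} states that a nonnegative martingale starting at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$. Let $(X_i)$ be bounded and adapted to a filtration, with conditional expectations $\E_{i-1}$. Apply the inequality to $\prod_{i\le t}e^{-X_i}/\E_{i-1}e^{-X_i}$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:ville}
\sum_{i\le t}-\log\E_{i-1}e^{-X_i}\le\sum_{i\le t}X_i+\log(1/\alpha)\qquad\text{for all }t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\log(2N/\delta)$.

\emph{Step 1: confidence.} Fix $r\in\cR$ and let $X_i=\frac12\log\big(P_{r^*}(y_i|z_i)/P_r(y_i|z_i)\big)$. In this step $\E_{i-1}$ conditions on the first $i-1$ rounds and on $z_i$. The numbers $v=\Delta r(z_i)$ and $v^*=\Delta r^*(z_i)$ lie in $[-1,1]$, where $\psi''\ge e/(1+e)^2>8/41$. Hence
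\[
-\log\E_{i-1}e^{-X_i}=\frac{\psi(v)+\psi(v^*)}2-\psi\Big(\frac{v+v^*}2\Big)\ge\frac{(v-v^*)^2}{41}.
\]
Apply \eqref{eq:ville} with $\alpha=\delta/(2N)$ to each $r\in\cR$. For the likelihood maximizer $r=r_t$ we have $\sum_{i\le t}X_i\le0$. So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:mle}
\|r_t-r^*\|_t^2\le41L\qquad\text{for all }t.
\end{equation}
On this event $r^*\in\cR_t$. Also $r_t\in\cR_t$, so the definitions of $U_t$ and $\cR_t$ give
\begin{equation}\label{eq:width}
|\Delta r_t(z)-\Delta r(z)|\le\min\{2,\beta U_t(z;\cR_t)\}=b_t(z)\qquad\text{for all }r\in\cR_t\text{ and all }z.
\end{equation}

\emph{Step 2: one round.} From now on $\E_t$ conditions on the first $t$ rounds. For $t\ge1$, the function
\[
g_t(x,a)=\E_{a'\sim\pi_t(\cdot|x)}\big[(\Delta r_t-\Delta r^*+b_t)(x,a,a')\big]
\]
differs from $\hat r_t-r^*$ by a function of $x$. On the event \eqref{eq:mle}, inequality \eqref{eq:width} gives $0\le g_t(x,a)\le2\,\E_{a'\sim\pi_t(\cdot|x)}b_t(x,a,a')$. The two actions of $z_{t+1}$ are drawn from $\pi_{t+1}$ and $\pi_t$, so Lemma~\ref{lem:gap} and Jensen's inequality yield
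\[
\subopt(\pi_{t+1})\le4\eta K\,\E_t\big[b_t(z_{t+1})^2\big].
\]
For the first round, the lemma with $g=1-r^*$ gives $\subopt(\pi_1)\le\eta K$.

\emph{Step 3: summation.} Let $X_1=0$ and $X_{t+1}=b_t(z_{t+1})^2/4\in[0,1]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $-\log\E_te^{-X_{t+1}}\ge\E_tX_{t+1}/2$. By \eqref{eq:ville}, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^{T-1}\E_t\big[b_t(z_{t+1})^2\big]\le2\sum_{t=1}^{T-1}b_t(z_{t+1})^2+8L\le2\beta^2d+8L.
\]
The last step uses $b_t^2\le\beta^2\min\{1,U_t(\cdot\,;\cR)^2\}$, which holds because $\beta\ge2$. On the intersection of the two events,
\[
\regret(T)\le\eta K\,(1+8\beta^2d+32L)\le\eta K\beta^2(8d+1),
\]
since $L\ge\log2$ implies $1+32L\le41L\le\beta^2$.
\end{proof}

\section{Proofs of Propositions~\ref{pro:printed} and~\ref{pro:envelope}}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{pro:printed}]
Put $\kappa=Ke^{3\eta K}$. We first show that, for $r=\hat r_t$, Lemma~\ref{lem:gap} holds with $\kappa$ in place of $K$ whatever the sign of $g$. Fix $x$. Since $r-r^*\in[-1,2]$, \eqref{eq:lambda} gives $|s_r-s^*|\le3\eta$. As in the lemma, $|\log(\pi^*/\pi_r)|\le K|s_r-s^*|$. From $|1-e^w|\le|w|e^{|w|}$ we get $|\pi_r-\pi^*|\le\kappa\,\pi_r|s_r-s^*|$. Let
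\[
S=\sum_a(\pi_r-\pi^*)\,g=\eta^{-1}\sum_a|\pi_r-\pi^*|\,|s_r-s^*|,
\]
where the equality holds because $\eta g-(s_r-s^*)$ does not depend on $a$ and $h$ is increasing. By Cauchy--Schwarz,
\[
S^2\le\sum_a\frac{(\pi_r-\pi^*)^2}{\pi_r}\cdot\sum_a\pi_rg^2\le\eta\kappa\,S\sum_a\pi_rg^2 .
\]
So $S\le\eta\kappa\sum_a\pi_rg^2$, and \eqref{eq:basic} gives the claim.

The proof of \eqref{eq:mle} does not depend on $B$ or $\beta$. On that event, $b_t^+=\min\{2,\gamma U_t(\cdot\,;\cR)\}$ dominates both $b_t$ and $|\Delta r_t-\Delta r^*|$, so $|g_t|\le2\,\E_{a'\sim\pi_t}b_t^+$. Steps 2 and 3 now apply with $(\kappa,b_t^+,\gamma)$ in place of $(K,b_t,\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:envelope}]
Work on the event \eqref{eq:mle}, so that $r^*\in\cR_t$. For $t\ge1$ use
\[
g_t(x,a)=\max_{r\in\cR_t}\E_{a'\sim\pi_t(\cdot|x)}(\Delta r-\Delta r^*)(x,a,a'),
\]
which differs from $\hat r_t-r^*$ by a function of $x$. Taking $r=r^*$ shows $g_t\ge0$, and two uses of \eqref{eq:width} show $g_t\le2\,\E_{a'\sim\pi_t}b_t$. For $t=0$ use $g_0=\hat r_0-r^*\in[0,1]$.

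Lemma~\ref{lem:gap} uses $K$ only through \eqref{eq:scalar}, so it remains to check that inequality. Each $\hat r_t$ is a pointwise maximum of shifted rewards $r-c_r(x)$ with $r\in\cR$. Let $r$ attain the maximum at $(x,a)$. By \eqref{eq:lambda}, $\lambda_{\hat r_t}(x)\ge\lambda_r(x)-c_r(x)$, and hence $s_{\hat r_t}(x,a)\le s_r(x,a)$. So at $(x,a)$ the interval $[s^*,s_{\hat r_t}]$ lies in $[s^*,s_r]$, where $(\log h)'\le\cC(f,\cR,\eta)$. This gives \eqref{eq:scalar}, and Steps 2 and 3 are unchanged.
\end{proof}

\section{Counterexamples for Remark~\ref{rem:changes}}\label{app:counter}

All three examples have one context, $\mathcal A=\{1,2\}$, $\cR=\{r^*,r'\}$ and $\xi=1$. Write rewards as pairs and put $p_t=\pi_t(1)$. Call a round \emph{informative} if its two actions differ, and let $D=|\Delta r'(1,2)-\Delta r^*(1,2)|$. After $m$ informative rounds, $U_t(\cdot\,;\cR)$ equals $D/\sqrt{1+mD^2}$ on unequal pairs and $0$ on equal pairs. Hence $d\le2+\log T$. Moreover,
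\begin{equation}\label{eq:two}
\hat r_t(1)-\hat r_t(2)=r_t(1)-r_t(2)+(1-2p_t)\,b_t(1,2).
\end{equation}

\paragraph{(a) The cap $B=1$ fails, whatever the radius.} Take reverse KL, so that $\cC=1$. Let $r^*=(1,0)$ and $r'=(0,1)$, with likelihood ties resolved in favor of $r'$. Set $p_0=1/(4T)$, $\eta=2\log(4T)$ and $\delta=1/4$.

Until action $1$ is drawn we have $r_t=r'$, so \eqref{eq:two} is nonpositive and $p_{t+1}\le p_0$. With probability at least $1-2Tp_0=1/2$, action $1$ is therefore never drawn, and then $J_f(\pi_t)\le p_t\le1/4$ for all $t$. Always playing action $1$ has value $1-\eta^{-1}\log(4T)=1/2$. So the regret is at least $T/4$ with probability at least $1/2$, whereas \eqref{eq:printed} is $\mathcal O(\log^3T)$.

\paragraph{(b) The printed radius fails, even with $B=2$.} Keep the same $f$ and $\cR$. Set $p_0=1/2$, $\eta=2\log T$, $\delta=1/T$ and $\beta^2=4e\log(2T^2)$. Let $n=2e\log T+\mathcal O(1)$ be the least integer with $1+4n>\beta^2$.

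Draw the winners of the informative rounds in advance. They are independent, and action $1$ wins with probability $e/(1+e)$. Let $E$ be the event that action $2$ leads by at least two wins after $n$ such rounds. Apply Stirling's formula to the binomial term with a lead of two or three. For an absolute $c>0$ and large $T$,
\[
\mathbb P(E)\ge c\,n^{-1/2}\Big(\frac{2\sqrt e}{1+e}\Big)^n\ge T^{-2/3},
\]
because $2e\log\frac{1+e}{2\sqrt e}<0.66$. Condition on a sequence of winners in $E$.

Let $\tau$ be the $n$-th informative round. For $t<\tau$ we have $\cR_t=\cR$ and $b_t(1,2)=2$. By \eqref{eq:two}, $p_t\ge3/4$ then forces $p_{t+1}\le1/2$, and $p_t\le1/4$ forces $p_{t+1}\ge1/2$. So each round up to $\tau$ is informative with conditional probability at least $1/4$, and $\tau\le T/2$ with probability $1-o(1)$.

For $t=\tau$ and $t=\tau+1$, action $2$ still leads, so $\cR_t=\{r'\}$, $b_t=0$ and $p_{t+1}\le e^{-\eta}=T^{-2}$. This persists unless action $1$ is drawn after round $\tau+1$, which has probability at most $2/T$. Each round after $\tau$ then costs at least $1-\eta^{-1}\log2-T^{-2}\ge1/2$. For large $T$, the regret is thus at least $T/4$ with probability at least $T^{-2/3}/2>\delta$. Again \eqref{eq:printed} is $\mathcal O(\log^3T)$.

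\paragraph{(c) The constant $\cC(f,\cR,\eta)$ fails for generic $f$.} Let $\eta=1$, $p_0=1/100$, $r^*=(0,0)$ and $r'=(1/16,0)$. For $M>0$, take the admissible function
\[
f(u)=u\log u-u+1+\frac{\log\cosh(M(u-1))}{8M},\qquad f'(u)=\log u+\tfrac18\tanh(M(u-1)).
\]
For $r\in\mathrm{conv}(\cR)$, the ratios $u_a=\pi_r(a)/\pi_0(a)$ satisfy $f'(u_1)\ge0\ge f'(u_2)$ and $f'(u_1)-f'(u_2)\le1/16$. The two terms of $f'$ have the same sign, so $|\log u_a|\le1/16$ and $|\tanh(M(u_a-1))|\le1/2$. Hence $u_af''(u_a)\ge e^{-1/16}\cdot3M/32\ge M/12$, and $\cC(f,\cR,\eta)\le12/M$.

Let $B\in\{1,2\}$, and use either the printed radius or that of Theorem~\ref{thm:main}. Fix $T\ge2$, and take $\delta$ so small that $\beta\ge32\sqrt{1+T}$. Then $\cR_t=\cR$ and $b_t(1,2)=B$ in every round. If $p_t\le1/4$, then \eqref{eq:two} lies in $[1/2,3]$, so the ratios of $\pi_{t+1}$ satisfy $1/4\le\log(u_1/u_2)\le3$. The upper bound gives $p_{t+1}\le e^3/100<1/4$, so by induction these bounds hold in every round. The lower bound gives
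\[
\subopt(\pi_{t+1})=\sum_a\pi_0(a)f(u_a)\ge\mathrm{KL}(\pi_{t+1}\|\pi_0)\ge c
\]
for an absolute $c>0$. The regret is therefore always at least $c(T-1)$, while the right side of \eqref{eq:printed} tends to $0$ as $M\to\infty$.

\end{document}
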